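# Optimal Hierarchical Covering of the Pareto Front for Three or More Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiobjective problems with $k\ge3$ smooth, strongly convex cost functions on a bounded convex subset of a Hilbert space. We ask how many evaluations of the cost functions and their gradients are needed to approximate the Pareto front within Hausdorff distance $\varepsilon$. For normalized problems with condition number $\kappa$ the answer is $\kappa^{(k-1)/2}\varepsilon^{-(k-2)}$, up to factors depending only on $k$. The upper bound is attained by a deterministic hierarchical Euclidean reference point method, which returns admissible points with almost equidistant objective vectors. The lower bound holds for all randomized methods if $\varepsilon$ is small, $\kappa$ exceeds a constant depending on $k$, and the dimension is large. Thus the cost is governed by the boundary of the front, and it is of the same order as the cost of the Pareto set of $k-1$ cost functions. The reason is a maximum principle for Pareto fronts. This principle also covers compact nonconvex problems whose proper subproblems have no local weak Pareto optima other than global ones.

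*Keywords:* Convex multiobjective optimization, Pareto front, Euclidean reference point method, hierarchical algorithm, oracle complexity.

## 1. Introduction

When several cost functions are to be minimized at once, a decision maker usually wants to see the whole Pareto front before choosing a compromise. A numerical method can only supply finitely many points. These should come close to every part of the front, be evenly spaced, and not be more numerous than necessary [Say00]. In applications such as optimal control, every evaluation of the cost functions requires the solution of a differential equation, so the number of evaluations is the natural measure of work.

For $k\ge3$ cost functions a popular strategy is hierarchical. One first solves subproblems in which some cost functions are omitted, and then fills in the rest of the front [MGGS09, KSd15]. The underlying structure is studied in [War89, ET03, Pop06, GPD19]. Banholzer and Volkwein [BV19] justified this strategy for convex problems. They proved that the solutions of the subproblems determine which reference points of the Euclidean reference point method (ERPM) lead to Pareto optimal points. Their completeness theorem uses exact solutions for a continuum of reference points, and it leaves two questions open:

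(i) How do errors in the subproblems propagate to the Pareto front?

(ii) How much work does a complete and evenly spaced covering require, and could a different strategy do with less?

We answer (i) by a maximum principle for compact sets of objective vectors (Theorem 3.4). It applies to convex problems and to a class of nonconvex ones. If the sets of dominated vectors of two such problems are $\varepsilon_0$-close, and the solutions of their proper subproblems have $\varepsilon_1$-close objective vectors, then the weak Pareto fronts are $(\varepsilon_0+2\varepsilon_1)$-close.

We answer (ii) for $k\ge3$ smooth, strongly convex cost functions, normalized as in Assumption 1. Up to factors depending only on $k$,

$$\kappa^{(k-1)/2}\,\varepsilon^{-(k-2)}$$

evaluations suffice to reach Hausdorff distance $\varepsilon$ (Theorem 4.4). For small $\varepsilon$, large enough $\kappa$ and high dimension, they are also necessary (Theorem 5.3). A front of full dimension needs of the order of $\varepsilon^{-(k-1)}$ points to be covered. For fixed $\kappa$ and small $\varepsilon$, the optimal method therefore returns far more points than it evaluates. Moreover, the lower bound already holds for one coordinate of the nadir point. In the worst case the whole front is as expensive as this single number, up to a constant factor.

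Earlier guarantees are of a different kind. Bergou, Diouane and Kungurtsev [BDK20] bound the work for solving the weighted sum problems on a $(k-1)$-dimensional grid. With the standard Lipschitz estimate, such a grid needs of the order of $(\kappa/\varepsilon)^{k-1}$ scalar problems to guarantee accuracy $\varepsilon$. For the hierarchical Pascoletti–Serafini method, [BMV22] reports a coverage error of the order of the mesh size, again on a $(k-1)$-dimensional grid. Uniform spacing for two cost functions is analyzed in [JHC26], and the lower bounds in [Sam25] concern a single Pareto stationary point. The set of dominated vectors of a convex problem can be approximated with $O(\varepsilon^{-(k-1)/2})$ projections [Dud74, BI75, AUU24], but this does not locate the front (Remark 3.5). Qualitative stability results for minimal points can be found in [LM04]. We know of no earlier published matching bounds for the number of evaluations needed for the front itself.

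Section 2 fixes the setting, and Section 3 contains the maximum principle. The algorithm is constructed in Section 4 and shown to be optimal in Section 5. Section 6 lists limitations and open questions. The proof of one probabilistic lemma is given in the Appendix.

## 2. Multiobjective Optimization and the Oracle Model

Let $U$ be a real Hilbert space, let $U_{ad}\subset U$ be closed and convex, and let $J=(J_1,\dots,J_k):U\to\mathbb R^k$ with $k\ge2$. We study

$$\min_{u\in U_{ad}}J(u).\tag{MOP}$$

**2.1 Notation.** Inequalities between vectors and the positive part $x_+$ are understood componentwise. We write $[k]:=\{1,\dots,k\}$, $\mathbf 1:=(1,\dots,1)$ and $y^I:=(y_i)_{i\in I}$. The weight simplex is $\Delta_k:=\{\alpha\ge0\mid\sum_i\alpha_i=1\}$. Its face $\Delta_k^I$ consists of the weights that vanish outside $I$, and $\partial\Delta_k$ is the union of the faces with $I\ne[k]$. The smallest and largest entries of $\alpha$ are $\alpha_{\min}$ and $\alpha_{\max}$. The Hausdorff distance $d_H$ is taken in the maximum norm on $\mathbb R^k$ and in the Hilbert norm on $U$. By $c_k$ and $C_k$ we denote positive constants that depend only on $k$ and may change from line to line.

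**2.2 Definition.** A point $u\in U_{ad}$ is **Pareto optimal** if no $v\in U_{ad}$ satisfies $J(v)\le J(u)$ and $J(v)\neq J(u)$. It is **weakly Pareto optimal** if no $v\in U_{ad}$ satisfies $J(v)<J(u)$. The Pareto optimal points form the **Pareto set** $\mathcal U_{opt}$, and $\mathcal J_{opt}:=J(\mathcal U_{opt})$ is the **Pareto front**. The **nadir point** is given by $y_i^{nad}:=\sup\{y_i\mid y\in\mathcal J_{opt}\}$.

**1 Assumption.** *Let $\kappa\ge1$ and $\mu:=1/\kappa$. The set $U_{ad}$ contains $0$ and lies in the closed unit ball. Each $J_i$ is $\mu$-strongly convex and has a $1$-Lipschitz gradient. Moreover, $J_i(0)=0$ and $\|\nabla J_i\|\le1$ on $U_{ad}$.*

The constants $1$ are a normalization. Suppose that the cost functions are $\mu_0$-strongly convex with $L$-Lipschitz gradients, that the gradients are bounded by $G$ on $U_{ad}$, and that $U_{ad}$ lies within distance $R$ of some $u_0\in U_{ad}$. Put $\Lambda:=\max\{LR^2,GR\}$. Then $(J(u_0+Ru)-J(u_0))/\Lambda$ satisfies Assumption 1 with $\kappa=\Lambda/(\mu_0R^2)$.

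Under Assumption 1 each $J_i$ is $1$-Lipschitz on $U_{ad}$, and $|J_i|\le1$ there. For $\alpha\in\Delta_k$ the weighted sum $\langle\alpha,J\rangle$ has a unique minimizer $W(\alpha)$ on $U_{ad}$. Put $F(\alpha):=J(W(\alpha))$ and $\varphi(\alpha):=\langle\alpha,F(\alpha)\rangle$. It is classical that $\mathcal U_{opt}=W(\Delta_k)$ and $\mathcal J_{opt}=F(\Delta_k)$; see [BV19, Theorem 3.5].

**2.3 Lemma.** *Suppose that Assumption 1 holds, and let $\alpha\in\Delta_k$. Then*

$$\|u-W(\alpha)\|^2\le2\kappa\big(\langle\alpha,J(u)\rangle-\varphi(\alpha)\big)\quad\text{for }u\in U_{ad},\tag{1}$$

$$\|y-F(\alpha)\|_\infty^2\le2\kappa\big(\langle\alpha,y\rangle-\varphi(\alpha)\big)\quad\text{for }y\in\overline{\operatorname{conv}}\,J(U_{ad}).\tag{2}$$

*Proof.* Inequality (1) follows from the strong convexity of $\langle\alpha,J\rangle$. The Lipschitz bound then gives (2) on $J(U_{ad})$. Finally, the set of all $y$ satisfying the inequality in (2) is closed and convex. □

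**2.4 Definition.** An **oracle call** at a point $u\in U$ returns $J(u)$ and $\nabla J_1(u),\dots,\nabla J_k(u)$. A **method** knows $U$, $U_{ad}$, $k$, $\kappa$ and the accuracy $\varepsilon$. It chooses its calls and its output as measurable functions of the previous answers and of a random seed. Its cost is the worst-case number of oracle calls. Other operations are not counted.

## 3. A Maximum Principle for Pareto Fronts

In this section we work with non-empty compact sets $Y\subset\mathbb R^k$ of objective vectors. Assumption 1 is needed only in Corollary 3.6.

**3.1 Definition.** Put $Y^+:=Y+[0,\infty)^k$. For $\emptyset\ne I\subset[k]$ let

$$\mathcal M_I(Y):=\{y\in Y\mid\text{there is no }x\in Y\text{ with }x^I<y^I\},\qquad \mathcal C_I:=\{d\ge0\mid d^I=0\}.$$

The set $\mathcal M(Y):=\mathcal M_{[k]}(Y)$ is the **weak Pareto front** of $Y$.

The sets $\mathcal M_I(Y)$ are non-empty compact subsets of $\mathcal M(Y)$. They record all $k$ objective values of the solutions of subproblem $I$, including the values of the omitted cost functions.

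We describe $\partial Y^+$ by the optimal value of the Pascoletti–Serafini problem [PS84],

$$t_Y(x):=\min_{y\in Y}\max_i\,(y_i-x_i)=\min_{y\in Y^+}\max_i\,(y_i-x_i).$$

This function is $1$-Lipschitz in the maximum norm, and $t_Y(x+s\mathbf 1)=t_Y(x)-s$. We have $Y^+=\{t_Y\le0\}$ and hence $\partial Y^+=\{t_Y=0\}$. No vector of $Y$ is strictly smaller than a point of $\mathcal M_I(Y)+\mathcal C_I$, so this set is always contained in $\partial Y^+$.

**3.2 Definition.** The set $Y$ is called **hierarchical** if

$$\partial Y^+=\mathcal M(Y)\cup E(Y),\qquad\text{where}\quad E(Y):=\bigcup_{\emptyset\ne I\subsetneq[k]}\big(\mathcal M_I(Y)+\mathcal C_I\big).$$

For convex problems this decomposition is essentially [BV19, Theorem 3.15 (i)]. Related conditions for generalized convex problems appear in [Pop06].

**3.3 Lemma.** *(i) If $Y^+$ is convex, then $Y$ is hierarchical and*

$$\mathcal M_I(Y)=\bigcup_{\alpha\in\Delta_k^I}\operatorname*{argmin}_{y\in Y}\,\langle\alpha,y\rangle.\tag{3}$$

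*(ii) Let $X$ be a non-empty compact metric space and $J:X\to\mathbb R^k$ continuous. Suppose that for every $\emptyset\neq I\subsetneq[k]$ each locally weakly Pareto optimal point of $(J_i)_{i\in I}$ is weakly Pareto optimal for $(J_i)_{i\in I}$. Then $J(X)$ is hierarchical.*

*Proof.* (i) The inclusion '$\supset$' in (3) is clear. If $y\in\mathcal M_I(Y)$, then $y^I$ is a boundary point of the convex set $\{x^I\mid x\in Y^+\}$. A supporting hyperplane at $y^I$ has a nonnegative inner normal, which gives '$\subset$'.

Now let $y+d\in\partial Y^+$ with $y\in Y$ and $d\ge0$. Some $\alpha\in\Delta_k$ supports $Y^+$ at this point. Then $y$ minimizes $\langle\alpha,\cdot\rangle$ on $Y$ and $\langle\alpha,d\rangle=0$. Hence $y\in\mathcal M_I(Y)$ and $d\in\mathcal C_I$ for $I:=\{i\mid\alpha_i>0\}$.

(ii) Put $Y:=J(X)$. Let $x=J(u)+d\in\partial Y^+$ with $d\ge0$, and put $I:=\{i\mid d_i=0\}$. Since no $v$ satisfies $J(v)<x$, the set $I$ is non-empty, and $x\in\mathcal M(Y)$ if $I=[k]$. Otherwise, all $v$ near $u$ satisfy $J_i(v)<x_i$ for $i\notin I$. Therefore none of them satisfies $J(v)^I<J(u)^I$. The hypothesis gives $J(u)\in\mathcal M_I(Y)$, and so $x\in E(Y)$. □

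Part (ii) applies, for example, to continuous semistrictly quasiconvex cost functions on a compact convex set.

**3.4 Theorem (Maximum principle).** *Let $Y,\hat Y\subset\mathbb R^k$ be non-empty, compact and hierarchical. Put*

$$\varepsilon_0:=d_H(Y^+,\hat Y^+),\qquad\varepsilon_1:=\max_{\emptyset\ne I\subsetneq[k]}d_H\big(\mathcal M_I(Y),\mathcal M_I(\hat Y)\big).$$

*Then $d_H(\mathcal M(Y),\mathcal M(\hat Y))\le\varepsilon_0+2\varepsilon_1$.*

*Proof.* By symmetry it suffices to approximate a given $y\in\mathcal M(Y)$ by a point of $\mathcal M(\hat Y)$. We have $t_Y(y)=0$ and $|t_Y-t_{\hat Y}|\le\varepsilon_0$. Hence $\hat y:=y+t_{\hat Y}(y)\mathbf 1$ lies in $\partial\hat Y^+$, and $\|\hat y-y\|_\infty\le\varepsilon_0$. If $\hat y\in\mathcal M(\hat Y)$, we are done.

Otherwise $\hat y=\hat b+d$ with $\hat b\in\mathcal M_I(\hat Y)$, $d\in\mathcal C_I$ and $I\subsetneq[k]$. Choose $b\in\mathcal M_I(Y)$ with $\|b-\hat b\|_\infty\le\varepsilon_1$. Then $w:=b+d$ lies in $E(Y)$, and $\|w-y\|_\infty\le\varepsilon_0+\varepsilon_1$. We join $y$ to $w$ inside $\partial Y^+$ by the path

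$$p(s):=x(s)+t_Y(x(s))\mathbf 1,\qquad x(s):=(1-s)y+sw,\qquad s\in[0,1].$$

Since $t_Y(w)=0$, we have $|t_Y(x(s))|\le(1-s)\|w-y\|_\infty$. Consequently $\|p(s)-y\|_\infty\le\|w-y\|_\infty$ for all $s$.

The closed sets $\mathcal M(Y)$ and $E(Y)$ cover the path, and both of them meet it. By connectedness the path contains a point $q$ of their intersection. Thus $q\in Y$, and for some $\emptyset\ne K\subsetneq[k]$ the vector $q$ agrees on $K$ with an element of $\mathcal M_K(Y)$. This means that $q\in\mathcal M_K(Y)$. Hence there is $\hat q\in\mathcal M_K(\hat Y)\subset\mathcal M(\hat Y)$ with $\|\hat q-q\|_\infty\le\varepsilon_1$, and then $\|\hat q-y\|_\infty\le\varepsilon_0+2\varepsilon_1$. □

**3.5 Remark.** Let $\delta>0$ be small.

(i) The term $\varepsilon_1$ cannot be dropped. Let $Y$ be the segment from $(1,-1,0)$ to $(-1,1,0)$, and let $\hat Y$ be the convex hull of $Y$ and $(-\delta,-\delta,1)$. Then $\varepsilon_0\le\delta$, but the new vertex is Pareto optimal and has distance $1$ from $Y$.

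(ii) The theorem fails for arbitrary compact sets. For $Y=\{(0,2),(2,0)\}$ and $\hat Y=Y\cup\{(2-\delta,2-\delta)\}$ we have $\varepsilon_0=\delta$ and $\varepsilon_1=0$, while the fronts have distance $2-\delta$.

We apply the theorem to the convex hull of finitely many computed objective vectors. For a non-empty finite set $S\subset U_{ad}$ define the gap

$$g_S(\alpha):=\min_{u\in S}\,\langle\alpha,J(u)\rangle-\varphi(\alpha)\ge0.$$

Inequality (2) bounds the error at the weight $\alpha$ only by $\sqrt{2\kappa g_S(\alpha)}$. The next result shows that this square root has to be paid only on $\partial\Delta_k$.

**3.6 Corollary.** *Suppose that Assumption 1 holds. For every non-empty finite $S\subset U_{ad}$,*

$$d_H\big(\mathcal M(\operatorname{conv}J(S)),\,\mathcal J_{opt}\big)\le\sup_{\Delta_k}g_S+2\Big(2\kappa\sup_{\partial\Delta_k}g_S\Big)^{1/2}.$$

*Proof.* Let $Y:=\overline{J(U_{ad})}$ and $\hat Y:=\operatorname{conv}J(S)$. Both sets are compact, and $\hat Y^+\subset Y^+$ are convex. Thus Lemma 3.3 (i) applies. By (2) and (3) we have $\mathcal M_I(Y)=F(\Delta_k^I)$, and in particular $\mathcal M(Y)=\mathcal J_{opt}$.

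By (2), every minimizer of $\langle\alpha,\cdot\rangle$ on $\hat Y$ lies within $\sqrt{2\kappa g_S(\alpha)}$ of $F(\alpha)$. Together with (3) this gives $\varepsilon_1\le(2\kappa\sup_{\partial\Delta_k}g_S)^{1/2}$.

Put $\bar g:=\sup_{\Delta_k}g_S$ and let $x\in Y^+$. Then $\langle\alpha,x+\bar g\mathbf 1\rangle\ge\min_{y\in\hat Y}\langle\alpha,y\rangle$ for all $\alpha\in\Delta_k$. By separation, $x+\bar g\mathbf 1\in\hat Y^+$. Hence $\varepsilon_0\le\bar g$, and Theorem 3.4 gives the claim. □

## 4. Hierarchical Covering of the Pareto Front

Corollary 3.6 suggests solving the subproblems accurately and the full problem coarsely. We do both with the ERPM. Assumption 1 is in force throughout this section.

### 4.1. The Euclidean Reference Point Method with Inexact Solutions

Fix two different indices $j,l\in[k]$ and a number $\delta\in[0,1]$. We damp the $j$-th cost function by setting $\tilde J_j:=\sqrt\delta\,J_j$, and we put $\tilde J_i:=J_i$ for $i\ne j$. Thus $\delta=1$ gives the full problem, and $\delta=0$ gives the subproblem without $J_j$. As in [BV19], the reference points lie on a shifted coordinate plane:

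$$Z:=\big\{z\in\mathbb R^k\ \big|\ z_l=-2,\ |z_j|\le4\sqrt\delta,\ |z_i|\le4\text{ for }i\ne j,l\big\}.$$

For $z\in Z$ we consider

$$\min_{u\in U_{ad}}\Phi_z(u):=\tfrac12\big\|(\tilde J(u)-z)_+\big\|_2^2.\tag{4}$$

This amounts to projecting $z$ onto $\tilde J(U_{ad})+[0,\infty)^k$, which is the extended reference point problem of [BV19].

The function $\Phi_z$ is convex, and $\nabla\Phi_z=\sum_i(\tilde J_i-z_i)_+\nabla\tilde J_i$. On $U_{ad}$ we have $(\tilde J_i-z_i)_+\le5$, so the gradient is $6k$-Lipschitz there. Since $\tilde J_l-z_l\ge1$ on $U_{ad}$, the function $\Phi_z$ is strictly convex on $U_{ad}$ and has a unique minimizer $u_z$. Put $w_z:=(\tilde J(u_z)-z)_+$, and note that $(w_z)_l\ge1$. Comparing first-order optimality conditions gives

$$u=u_z\iff u\text{ minimizes }\big\langle(\tilde J(u)-z)_+,\tilde J(\cdot)\big\rangle\text{ on }U_{ad}.\tag{5}$$

**4.1 Lemma.** *Let $\alpha\in\Delta_k$ satisfy $\alpha_l=\alpha_{\max}$ and $\alpha_j\le\delta\alpha_l$. Then there are $z\in Z$ and $t\ge1$ with $u_z=W(\alpha)$ and $\langle w_z,\tilde J\rangle=t\langle\alpha,J\rangle$.*

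*Proof.* Put $y:=\tilde J(W(\alpha))$ and $t:=(y_l+2)/\alpha_l\in[1,3/\alpha_l]$. Let $w_i:=t\alpha_i$ for $i\ne j$, and let $w_j:=t\alpha_j/\sqrt\delta$, with $w_j:=0$ if $\delta=0$. Then $0\le w_i\le3$ for $i\neq j$ and $0\le w_j\le3\sqrt\delta$, so that $z:=y-w\in Z$. Since $\langle w,\tilde J\rangle=t\langle\alpha,J\rangle$, equivalence (5) gives $u_z=W(\alpha)$ and $w_z=w$. □

The next lemma is an inexact version of the quadratic estimate behind the approximation theorems of [Dud74, BI75]. It controls both the discretization error and the quality of warm starts.

**4.2 Lemma.** *Let $z,z'\in Z$ with $\|z-z'\|_2\le h$, and let $u\in U_{ad}$ satisfy $\Phi_z(u)\le\Phi_z(u_z)+h^2$. Then*

$$\tfrac\mu2\|u-u_{z'}\|^2\le\big\langle w_{z'},\tilde J(u)-\tilde J(u_{z'})\big\rangle\le\tfrac32h^2.$$

*Proof.* Write $w:=w_{z'}$. The first inequality follows from (5), because $\langle w,\tilde J\rangle$ is $\mu$-strongly convex.

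For the second one, put $y:=z'+w$ and $p:=z+(\tilde J(u)-z)_+$. Then $p\ge\tilde J(u)$, $y\ge\tilde J(u_{z'})$ and $\langle w,y\rangle=\langle w,\tilde J(u_{z'})\rangle$. Moreover,

$$\tfrac12\|p-z\|_2^2=\Phi_z(u)\le\Phi_z(u_{z'})+h^2\le\tfrac12\|y-z\|_2^2+h^2.$$

Expanding the left-hand side gives $\frac12\|p-y\|_2^2+\langle y-z,p-y\rangle\le h^2$. Since $y-z=w+(z'-z)$, we obtain

$$\big\langle w,\tilde J(u)-\tilde J(u_{z'})\big\rangle\le\langle w,p-y\rangle\le h^2+h\|p-y\|_2-\tfrac12\|p-y\|_2^2\le\tfrac32h^2.\qquad\square$$

We solve (4) by Nesterov's accelerated method, for which the following is known [Nes05, Theorem 2]. Let $\Phi$ be convex with $L$-Lipschitz gradient on a closed convex set, and let $u^*$ minimize $\Phi$ on this set. Starting from a feasible $u^0$, the method uses $T$ gradients at feasible points and returns a feasible $u$ with

$$\Phi(u)-\Phi(u^*)\le2L\|u^0-u^*\|^2/T^2.\tag{6}$$

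The proof there does not depend on the dimension and holds in Hilbert spaces.

**4.3 Theorem.** *Suppose that Assumption 1 holds. Let $\tau\in(0,1]$ and $\delta\in[0,1]$, and assume that $k\ge3$ or $\delta=1$. With at most*

$$C_k\sqrt\kappa\;\tau^{-(k-2)/2}\big(1+\sqrt{\delta/\tau}\,\big)$$

*oracle calls one can compute a finite set $S(\delta,\tau)\subset U_{ad}$, together with the values of $J$ on it, such that $g_{S(\delta,\tau)}(\alpha)\le\tau$ for all $\alpha\in\Delta_k$ with $\alpha_{\min}\le\delta\alpha_{\max}$.*

*Proof.* We use nested iteration, as in multigrid methods. Fix a pair $(j,l)$, and put $h_\nu:=8\sqrt k\,2^{-\nu}$ for $\nu\ge0$. Subdivide the sides of the box $Z$ into intervals of length at most $8\cdot2^{-\nu}$. This gives a set $Z_\nu\subset Z$ with

$$|Z_\nu|\le2^{\nu(k-2)}\big(1+2^\nu\sqrt\delta\big)$$

such that every point of $Z$ has Euclidean distance at most $h_\nu$ from $Z_\nu$.

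Level by level, we solve (4) with error at most $h_\nu^2$ for all points of $Z_\nu$. On level $0$ the point $u=0$ suffices, because $0\le\Phi_z(u_z)\le\Phi_z(0)\le8k\le h_0^2$.

Let $\nu\ge1$ and $z'\in Z_\nu$. Choose $z\in Z_{\nu-1}$ with $\|z-z'\|_2\le h_{\nu-1}$, and let $u^0$ be the point computed for $z$. Lemma 4.2 gives $\|u^0-u_{z'}\|^2\le3\kappa h_{\nu-1}^2=12\kappa h_\nu^2$. By (6) with $L=6k$, the error $h_\nu^2$ is reached after $T:=\lceil12\sqrt{k\kappa}\,\rceil$ calls. One further call gives the value of $J$ at the result.

We stop at the first level $\nu^*$ with $\frac32h_{\nu^*}^2\le\tau$, so that $2^{\nu^*}\le C_k\tau^{-1/2}$. Let $S(\delta,\tau)$ consist of the points computed on this level for all $k(k-1)$ pairs $(j,l)$. Since $k\ge3$ or $\delta=1$, the bounds for $|Z_\nu|$ grow geometrically. Summing them gives the stated number of calls.

Finally, let $\alpha_{\min}\le\delta\alpha_{\max}$, and choose $j\ne l$ with $\alpha_j=\alpha_{\min}$ and $\alpha_l=\alpha_{\max}$. Let $z'\in Z$ and $t\ge1$ be given by Lemma 4.1. Let $u$ be the point computed for an element of $Z_{\nu^*}$ nearest to $z'$. Lemma 4.2 gives $t(\langle\alpha,J(u)\rangle-\varphi(\alpha))\le\tau$. □

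### 4.2. The Hierarchical Algorithm

To locate the front in $\mathbb R^k$, the two values $\delta=0$ and $\delta=1$ would suffice. We also want admissible points that realize the computed vectors. The intermediate values of $\delta$ in Step 2 allow us to obtain them by averaging, without further oracle calls.

---

**Algorithm 1:** Covering the Pareto front for $k\ge3$ cost functions

**Data:** Accuracy $\varepsilon\in(0,1]$. Put $\xi:=\varepsilon/8$.

1. *Subproblems.* Compute $S:=S(0,\mu\xi^2/2)$.
2. *Full problem.* For $\delta=2^{-i}$ with $i=0,\dots,\lceil\log_2\kappa\rceil$, add $S(\delta,\xi\delta/(2k))$ to $S$.
3. *Selection.* In $\mathcal M(\operatorname{conv}J(S))$, choose an inclusion-maximal set $\{y^1,\dots,y^p\}$ with mutual distances at least $4\xi$ in the maximum norm.
4. *Averaging.* Write each $y^a$ as a convex combination $\sum_{u\in S}\lambda^a_uJ(u)$, and put $u^a:=\sum_{u\in S}\lambda_u^a\,u$.

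**Result:** The pairs $(u^a,y^a)$ for $a=1,\dots,p$.

---

By (3), the set $\mathcal M(\operatorname{conv}J(S))$ in Step 3 is a union of faces of a known polytope in $\mathbb R^k$.

**4.4 Theorem.** *Suppose that Assumption 1 holds, and let $k\ge3$ and $\varepsilon\in(0,1]$. Algorithm 1 makes at most $C_k\,\kappa^{(k-1)/2}\varepsilon^{-(k-2)}$ oracle calls. The points $u^1,\dots,u^p$ are admissible and have the following properties.*

*(i) Both $\{y^1,\dots,y^p\}$ and $\{J(u^1),\dots,J(u^p)\}$ have Hausdorff distance at most $\varepsilon$ from $\mathcal J_{opt}$, and $0\le y^a-J(u^a)\le\frac\varepsilon8\mathbf 1$ for all $a$.*

*(ii) For $a\ne b$ we have $\|J(u^a)-J(u^b)\|_\infty\ge\varepsilon/3$.*

*(iii) If $\mathcal J_{opt}$ can be covered by $p^*$ balls of radius $\varepsilon$ in the maximum norm, then $p\le13^kp^*$.*

*Proof.* By Theorem 4.3, Step 1 needs at most $C_k\sqrt\kappa\,(\kappa/\xi^2)^{(k-2)/2}$ calls. The smallest $\delta$ in Step 2 exceeds $\mu/2$, so this step needs at most

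$$\sum_\delta C_k\sqrt\kappa\,(\xi\delta)^{-(k-2)/2}\xi^{-1/2}\le C_k\,\kappa^{(k-1)/2}\xi^{-(k-1)/2}$$

calls. Since $(k-1)/2\le k-2$, the total is as claimed.

Next we show that

$$g_S(\alpha)\le\xi\max\{\alpha_{\min},\mu\}\quad\text{for all }\alpha\in\Delta_k.\tag{7}$$

Let $\delta$ be the smallest value in Step 2 with $\delta\ge\alpha_{\min}/\alpha_{\max}$. If it is the last value, then $\delta\le\mu$. Otherwise $\delta<2\alpha_{\min}/\alpha_{\max}\le2k\alpha_{\min}$. In both cases $g_S(\alpha)\le\xi\delta/(2k)$ implies (7).

In particular $g_S\le\xi$ on $\Delta_k$, while Step 1 ensures $g_S\le\mu\xi^2/2$ on $\partial\Delta_k$. By Corollary 3.6, the set $\mathcal M(\operatorname{conv}J(S))$ has Hausdorff distance at most $3\xi$ from $\mathcal J_{opt}$. The maximality in Step 3 then gives

$$d_H\big(\{y^1,\dots,y^p\},\mathcal J_{opt}\big)\le7\xi.\tag{8}$$

Fix $a$, and put $d:=y^a-J(u^a)$ and $V:=\frac12\sum_u\lambda_u^a\|u-u^a\|^2$. Expand each $J_i$ around $u^a$ and average with the weights $\lambda_u^a$. The linear terms cancel, so strong convexity and smoothness give $\mu V\le d_i\le V$ for all $i$. Hence $d\ge0$ and $d_i\ge\mu\|d\|_\infty$ for all $i$.

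By (3) there is $\alpha\in\Delta_k$ with $\langle\alpha,y^a\rangle=\min_{u\in S}\langle\alpha,J(u)\rangle$. Since $u^a$ is admissible,

$$\max\{\alpha_{\min},\mu\}\,\|d\|_\infty\le\langle\alpha,d\rangle\le g_S(\alpha).$$

Thus (7) gives $0\le d\le\xi\mathbf 1$. Together with (8) this proves (i). It also shows that the vectors $J(u^a)$ have mutual distances at least $3\xi\ge\varepsilon/3$, which is (ii).

For (iii), note that each $J(u^a)$ lies within $2\varepsilon$ of one of the $p^*$ centers. A cube of side $4\varepsilon$ splits into $13^k$ cubes of side less than $\varepsilon/3$, and by (ii) each of these contains at most one $J(u^a)$. □

For comparison we record what the same tools give for the Pareto set.

**4.5 Corollary.** *Suppose that Assumption 1 holds, and let $k\ge2$ and $\varepsilon\in(0,1]$. A finite set $X\subset U_{ad}$ with $d_H(X,\mathcal U_{opt})\le\varepsilon$ can be computed with at most $C_k\,\kappa^{k/2}\varepsilon^{-(k-1)}$ oracle calls.*

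*Proof.* Compute $S:=S(1,\mu\varepsilon^2/2)$. Let $X$ consist of the points of $S$ that minimize $\langle\alpha,J\rangle$ over $S$ for some $\alpha\in\Delta_k$. By (1), every minimizer for the weight $\alpha$ lies within $\varepsilon$ of $W(\alpha)$. □

## 5. Optimality of the Hierarchical Method

We now show that the bounds of Section 4 have the optimal order. We hide a small perturbation at one of about $(\sqrt\kappa/\varepsilon)^{k-2}$ positions in a subproblem. We then show that inspecting a position costs about $\sqrt\kappa$ calls on average, even if information is shared between positions. Hidden perturbations and smoothed maxima of affine functions are standard devices for lower bounds; see [NY83, GN15].

### 5.1. Linear Systems with a Common Random Matrix

Let $\sigma\in(0,1)$, $r:=1-\sigma$ and $a:=1/(1-r^2)$. Then $a\ge1$ and $1/a\le2\sigma$. Let $O$ be a uniformly distributed orthogonal $n\times n$ matrix, and put

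$$A:=(\mathrm{Id}-rO)^T(\mathrm{Id}-rO)=(1+r^2)\,\mathrm{Id}-r(O+O^T).$$

The eigenvalues of $A$ lie in $[\sigma^2,4]$. We write $\|v\|_A^2:=\langle v,Av\rangle$. For $M\le n$ let $B$ be the matrix whose columns are the unit vectors $e_1,\dots,e_M$.

**5.1 Lemma.** *Fix $\sigma\in(0,1)$ and integers $M\ge1$ and $N\ge0$. For all sufficiently large $n$ the following holds.*

*(i) The event $\mathcal G$ that $\|A^{-1/2}B\|^2\le2a$ in the operator norm and $\|A^{-1}e_j\|^2\ge a^3/4$ for all $j\le M$ has probability at least $1/2$.*

*(ii) Let $v^1,\dots,v^N\in\mathbb R^n$ be chosen successively, each as a measurable function of the products of the earlier ones with $O$ and $O^T$. Call $j\le M$ **found** if*

$$\operatorname{dist}\big(A^{-1}e_j,\operatorname{span}\{v^1,\dots,v^N\}\big)\le\tfrac12\|A^{-1}e_j\|.$$

*Then $\mathbb E\big[1_{\mathcal G}\cdot\#\{j\mid j\text{ is found}\}\big]\le86\,\sigma N$.*

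The proof is given in the Appendix. It conditions a rotation invariant random matrix on the previous answers, as is common in lower bounds for matrix-vector algorithms. See [SER18] for several eigenvectors and [BHSW20, DEM26, Sha26] for a single linear system.

### 5.2. A Family of Hard Problems

Let $m\ge2$ and $0<\eta\le10^{-5}$. We write $u=(s,v,t)\in U:=\mathbb R^m\times\mathbb R^n\times\mathbb R$, and we let $U_{ad}$ be the product of the three closed Euclidean unit balls. The problems will be rescaled afterwards.

By a volume argument there are unit vectors $\theta_1,\dots,\theta_M\in[0,\infty)^m$ with mutual Euclidean distances at least $60\sigma\eta$ and

$$M\ge c_m(\sigma\eta)^{-(m-1)}.\tag{9}$$

Put $\lambda:=4\eta a^{-3/2}$, so that

$$a\lambda^2\le64\sigma^2\eta^2.\tag{10}$$

Let $P\subset\mathbb R^m\times\mathbb R^n$ be the convex hull of the points $p_j:=(\theta_j/2,-\lambda e_j)$, and define

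$$\psi(x):=\max_{p\in P}\big(\langle p,x\rangle-\tfrac12\|p\|^2\big).$$

This function is convex and does not depend on $O$. Its gradient is the Euclidean projection onto $P$ and is therefore $1$-Lipschitz. With $Q:=\operatorname{diag}(\mathrm{Id},A,\sigma^2)$ we set

$$f^0(u):=\tfrac12\|u\|_Q^2+\psi(s,v).$$

Let $\beta(x):=x_{\rm last}\,(1-\|x\|^2)_+^3$ for $x\in U$, where $x_{\rm last}$ is the last coordinate. The function $\beta$ is twice continuously differentiable, and $\nabla\beta(0)$ is the last unit vector. The product rule gives $\|\nabla^2\beta\|\le12+6+24=42$. For $j=1,\dots,M$ we put

$$u^j:=\Big(\theta_j,\ \lambda A^{-1}e_j,\ \frac\eta{100}\Big),\qquad f^j(u):=f^0(u)-\frac{\sigma^2\eta^2}{100}\,\beta\Big(\frac{Q^{1/2}(u-u^j)}{\sigma\eta}\Big).$$

The Hessian of $f^j-f^0$ lies between $-Q/2$ and $Q/2$. Hence $f^0,\dots,f^M$ are $\sigma^2/2$-strongly convex with $7$-Lipschitz gradients.

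For $j=0,\dots,M$, **problem $j$** has the cost functions

$$J_i^j(u):=f^j(u)-2\sqrt m\,s_i\quad(i=1,\dots,m),\qquad J_{m+1}(u):=\tfrac12\|u\|^2+t.$$

**5.2 Lemma.** *On the event $\mathcal G$ the following statements hold, whether or not the cost function $J_{m+1}$ is included in the problems.*

*(i) Every Pareto optimal point $u=(s,v,t)$ of problem $0$ satisfies $t\le0$ and $J_{m+1}(u)\le\frac12+\frac\eta{200}$.*

*(ii) For $j\ge1$ the point $u^j$ is Pareto optimal for problem $j$, and $J_{m+1}(u^j)\ge\frac12+\frac\eta{100}$.*

*(iii) If the oracle answers for the problems $0$ and $j$ differ at $(s,v,t)\in U$, then $\|v/\lambda-A^{-1}e_j\|\le\frac12\|A^{-1}e_j\|$.*

*Proof.* On $\mathcal G$ we have $\|A^{-1/2}e_j\|\le\sqrt{2a}$ for all $j\le M$. By (10), $\lambda\sqrt{2a}/\sigma\le12\eta$.

(i) If $t>0$, then replacing $t$ by $0$ decreases all cost functions. Hence $t\le0$. In the same way $f^0(s,v,t)\le f^0(s,0,t)$, since otherwise replacing $v$ by $0$ would decrease all cost functions. The gradient of $\psi$ lies in $P$, and therefore

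$$\tfrac12\|v\|_A^2\le\psi(s,0)-\psi(s,v)\le\lambda\max_{j\le M}|\langle e_j,v\rangle|\le\lambda\sqrt{2a}\,\|v\|_A.$$

Thus $\|v\|\le\|v\|_A/\sigma\le24\eta$. As $t+t^2/2\le0$ on $[-1,0]$, we get $J_{m+1}(u)\le\frac12+288\eta^2\le\frac12+\frac\eta{200}$.

(ii) We have $\|\lambda A^{-1}e_j\|\le\lambda\sqrt{2a}/\sigma\le12\eta$, so $u^j$ is admissible. The bound for $J_{m+1}(u^j)$ follows from $\|\theta_j\|=1$. Put $x:=(\theta_j,\lambda A^{-1}e_j)$. For $l\ne j$,

$$\langle x-p_j,p_l-p_j\rangle=-\tfrac18\|\theta_l-\theta_j\|^2+\lambda^2\big(\langle A^{-1}e_j,e_j-e_l\rangle+1\big)\le-450\sigma^2\eta^2+5a\lambda^2,$$

which is negative by (10). Hence $p_j$ is the projection of $x$ onto $P$, that is, $\nabla\psi(x)=p_j$.

At $u^j$ the gradient of the perturbation cancels the $t$-derivative $\sigma^2\eta/100$ of $f^0$. Consequently $\nabla f^j(u^j)=(\frac32\theta_j,0,0)$. The weighted sum of $J_1^j,\dots,J_m^j$ with weight $\theta_j/\|\theta_j\|_1$ therefore has the gradient

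$$\Big(\frac32-\frac{2\sqrt m}{\|\theta_j\|_1}\Big)(\theta_j,0,0)$$

at $u^j$. Since $\|\theta_j\|_1\le\sqrt m$, this is a negative multiple of an outer normal of $U_{ad}$ at $u^j$. So $u^j$ is the unique minimizer of this weighted sum on $U_{ad}$, and it is Pareto optimal.

(iii) The answers agree unless $\|u-u^j\|_Q<\sigma\eta$. In that case $\|v-\lambda A^{-1}e_j\|\le\eta$. On the other hand, $\|\lambda A^{-1}e_j\|\ge\lambda a^{3/2}/2=2\eta$. □

### 5.3. The Lower Bound

**5.3 Theorem.** *For every $k\ge2$ there are $c_k,\kappa_k,\varepsilon_k>0$ such that the following holds for all $\kappa\ge\kappa_k$ and $0<\varepsilon\le\varepsilon_k$. Consider methods that succeed with probability at least $2/3$ on every finite-dimensional problem satisfying Assumption 1.*

*(i) For $k\ge3$, each of the following tasks requires at least $c_k\,\kappa^{(k-1)/2}\varepsilon^{-(k-2)}$ oracle calls:*

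- *returning a set $Y\subset\mathbb R^k$ with $d_H(Y,\mathcal J_{opt})\le\varepsilon$,*
- *returning a set $X\subset U_{ad}$ with $d_H(J(X),\mathcal J_{opt})\le\varepsilon$,*
- *returning a number within $\varepsilon$ of $y_k^{nad}$.*

*(ii) For $k\ge2$, returning a set $X\subset U$ with $d_H(X,\mathcal U_{opt})\le\varepsilon$ requires at least $c_k\,\kappa^{k/2}\varepsilon^{-(k-1)}$ oracle calls.*

*Proof.* For (i) we take $m:=k-1$ and include $J_{m+1}$. For (ii) we take $m:=k$ and omit it. Put

$$\Lambda:=28+4\sqrt m,\qquad\sigma:=\sqrt{\Lambda/(2\kappa)},\qquad\eta:=500\Lambda\varepsilon.$$

We choose $\kappa_k$ and $\varepsilon_k$ so that $\sigma<1$ and $\eta\le10^{-5}$ in both cases. Let $M$ be as in (9), put $N:=\lfloor M/(600\sigma)\rfloor$, and choose $n$ according to Lemma 5.1.

*Normalization.* The perturbations vanish near $0$. Hence $J(0)$ is the same for all problems and all $O$, and all gradients at $0$ have norm at most $1+2\sqrt m$. On $U_{ad}$ the gradients are therefore bounded by $1+2\sqrt m+7\sqrt3\le\Lambda/2$. It follows that $(J(2u)-J(0))/\Lambda$ satisfies Assumption 1 on $\frac12U_{ad}$, with $\mu=2\sigma^2/\Lambda=1/\kappa$. Oracle calls for the original and the normalized problems are equivalent.

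*No common output.* Let $O\in\mathcal G$ and $j\ge1$. In case (i), Lemma 5.2 shows that the values $y_k^{nad}$ of the normalized problems $0$ and $j$ differ by at least $\eta/(200\Lambda)>2\varepsilon$. Each of the three kinds of output determines this value up to $\varepsilon$. For the second kind we use that the last cost function is the same in all problems. In case (ii), the largest $t$-coordinates on the two normalized Pareto sets differ by at least $\eta/200>2\varepsilon$. Thus in both cases no output is correct for problem $0$ and problem $j$ simultaneously.

*Counting.* Suppose that a method succeeds with at most $N$ calls. For $O\in\mathcal G$ and $j\ge1$, run it with the same seed on the problems $0$ and $j$. With probability at least $1/3$ both outputs are correct, and then they are different. In that event, the run on problem $0$ contains a call at which the two oracles disagree. By Lemma 5.2 (iii), the index $j$ is found by the $v$-components of the calls in this run.

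For a fixed seed, the run on problem $0$ is of the form considered in Lemma 5.1 (ii). Indeed, the answer at $(s,v,t)$ depends on $O$ only through $Ov$ and $O^Tv$. We sum over $j$ and average over $O$ and the seed. This gives

$$\frac12\cdot\frac M3\le86\,\sigma N\le\frac{86}{600}M,$$

which is a contradiction. Hence more than $M/(600\sigma)$ calls are needed. By (9) this is at least $c_k\,\kappa^{m/2}\varepsilon^{-(m-1)}$. □

**5.4 Remark.** High dimension is needed for only one factor $\sqrt\kappa$. Omit the variable $v$ and the function $\psi$, so that $U=\mathbb R^k$ in case (i). Parts (i) and (ii) of Lemma 5.2 remain true, now with $\nabla f^j(u^j)=(\theta_j,0)$. The $M$ perturbations have disjoint supports, so each call detects at most one of them. The counting argument then shows that at least $M/3\ge c_k(\sqrt\kappa/\varepsilon)^{k-2}$ calls are needed.

Thus the exponent of $\varepsilon$ in Theorem 4.4 is optimal already in $\mathbb R^k$. Moreover, for $k\ge3$ and fixed small $\varepsilon$, no bound independent of $\kappa$ exists. In particular, strong convexity cannot be replaced by strict convexity in that theorem.

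## 6. Conclusion and Outlook

Under Assumption 1, for small $\varepsilon$, large enough $\kappa$ and unrestricted dimension, the optimal numbers of oracle calls are as follows, up to factors depending only on $k$.

| Object approximated within $\varepsilon$ | Oracle calls |
|---|---|
| Pareto set, $k\ge2$ | $\kappa^{k/2}\,\varepsilon^{-(k-1)}$ |
| Pareto front, $k\ge3$ | $\kappa^{(k-1)/2}\,\varepsilon^{-(k-2)}$ |
| Nadir point, $k\ge3$ | $\kappa^{(k-1)/2}\,\varepsilon^{-(k-2)}$ |

In this setting the hierarchical strategy of [BV19] leads to a method of optimal order. In the worst case, every method needs as many calls as the Pareto sets of the subproblems with $k-1$ cost functions require, up to a constant factor. An evenly spaced covering of the whole front needs no more than that.

Several questions remain open:

- We count only oracle calls and report no numerical experiments. Step 3 of Algorithm 1 involves a convex hull in $\mathbb R^k$, and the constants $C_k$ grow quickly. Their optimal dependence on $k$ is not determined here.
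- In a fixed dimension of at least $k$, Theorem 4.4 and Remark 5.4 differ by a factor $\sqrt\kappa$. Smaller dimensions are not covered by the lower bounds.
- The hard problems have no uniform bound on third derivatives. Smoother classes, such as linear-quadratic control problems, may admit better rates.
- Theorem 3.4 holds for the nonconvex problems of Lemma 3.3 (ii), but the complexity bounds use convexity. It is open which nonconvex classes allow the subproblems to be solved with the accuracy that this theorem requires.

## Appendix A. Proofs of Section 5

**Proof of Lemma 5.1.**

*Step 1: Conditioning.* Consider a procedure that makes $q$ successive queries of the form $x\mapsto Ox$ or $x\mapsto O^Tx$, each depending measurably on the earlier answers. Let $\mathcal D$ be the span of the queries of the first kind and the answers of the second kind. Put $\mathcal R:=O\mathcal D$. The history determines both spaces and the restriction of $O$ to $\mathcal D$, and $\dim\mathcal D\le q$.

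Conditionally on the history, the restriction $O:\mathcal D^\perp\to\mathcal R^\perp$ is a uniformly distributed isometry. This follows by induction on $q$. A new query of the first kind reveals only the image of its component in $\mathcal D^\perp$. Given the image of one fixed vector, a uniformly distributed isometry is still uniform between the two orthogonal complements, by invariance. Queries of the second kind are treated in the same way with $O^T$.

*Step 2: New directions.* Let $p$ and $x$ be vectors of norm at most $1$ that are determined by the history, with $x\perp\mathcal D$. We claim that for $\nu\ge1$ and $n>q+\nu$,

$$\mathbb E\,|\langle p,O^\nu x\rangle|\le\nu\sqrt{\frac{q+\nu}{n-q-\nu}}.\tag{11}$$

By Step 1, the vector $Ox$ is conditionally uniform on a sphere of radius at most $1$ in $\mathcal R^\perp$. Hence, for the orthogonal projection $\Pi_{\mathcal E}$ onto any subspace $\mathcal E$ determined by the history,

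$$\mathbb E\big[\|\Pi_{\mathcal E}Ox\|^2\ \big|\ \text{history}\big]\le\frac{\dim\mathcal E}{n-q}.$$

Taking $\mathcal E=\mathbb Rp$ proves (11) for $\nu=1$.

For $\nu>1$ append the query $x\mapsto Ox$. This replaces $\mathcal D$ by $\mathcal D':=\mathcal D+\mathbb Rx$. The vector $x':=Ox-\Pi_{\mathcal D'}Ox$ is determined by the extended history, has norm at most $1$, and is orthogonal to $\mathcal D'$. Moreover,

$$|\langle p,O^\nu x\rangle|\le|\langle p,O^{\nu-1}x'\rangle|+\|\Pi_{\mathcal D'}Ox\|.$$

Apply the induction hypothesis with $q+1$ queries to the first term. The space $\mathcal D'$ is already determined by the original history, so the second term has expectation at most $\sqrt{(q+1)/(n-q)}$. This proves (11). By symmetry, (11) also holds for $O^T$ in place of $O$ if $x\perp\mathcal R$.

*Step 3: Proof of (i).* Multiplying the Neumann series of $(\mathrm{Id}-rO)^{-1}$ and of its transpose gives

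$$A^{-1}=a\sum_{\nu\in\mathbb Z}r^{|\nu|}O^\nu.\tag{12}$$

Squaring shows that $A^{-2}$ is also a series in the powers $O^\nu$, with summable coefficients that do not depend on $n$. Its constant coefficient is $a^2\sum_\nu r^{2|\nu|}=(1+r^2)a^3$.

By (11) with $q=0$, we have $\mathbb E|\langle e_i,O^\nu e_j\rangle|\to0$ as $n\to\infty$ for each $\nu\ne0$. These expectations are at most $1$, so we may pass to the limit termwise. Hence the $M\times M$ matrix $B^TA^{-1}B$ tends to $a\,\mathrm{Id}$ in probability. Likewise $\|A^{-1}e_j\|^2$ tends to $(1+r^2)a^3$ in probability. Thus the probability of $\mathcal G$ tends to $1$.

*Step 4: Proof of (ii).* Apply the Gram–Schmidt process to the sequence

$$v^1,\ Ov^1,\ O^Tv^1,\ v^2,\ Ov^2,\ O^Tv^2,\ \dots,\ O^Tv^N.$$

This gives vectors $x^1,\dots,x^{3N}$, each of norm $1$ or $0$. Each of them is determined by the history at the moment at which the corresponding member of the sequence becomes known.

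If this member is $v^i$ or $Ov^i$, then at that moment $\mathcal D$ lies in the span of the earlier members. If it is $O^Tv^i$, the same is true of $\mathcal R$. So each $x=x^b$ is orthogonal to the current $\mathcal D$ or to the current $\mathcal R$.

Since $\langle x,O^\nu x\rangle=\langle x,O^{-\nu}x\rangle$, Step 2 applies in both cases, with $q\le2N$. Together with (12) it gives $\mathbb E\langle x,A^{-1}x\rangle\le a+o(1)$ as $n\to\infty$, uniformly over all rules for choosing $v^1,\dots,v^N$. Let $\Pi$ be the orthogonal projection onto the span of $x^1,\dots,x^{3N}$. For large $n$ we obtain

$$\mathbb E\operatorname{tr}(\Pi A^{-1})\le4aN.$$

On $\mathcal G$ we have, in terms of the Frobenius norm,

$$\sum_{j\le M}\|\Pi A^{-1}e_j\|^2=\|\Pi A^{-1/2}\,A^{-1/2}B\|_F^2\le2a\operatorname{tr}(\Pi A^{-1}).$$

On $\mathcal G$, every found index contributes at least $\frac34\|A^{-1}e_j\|^2\ge\frac3{16}a^3$ to the left-hand side. Therefore

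$$\mathbb E\big[1_{\mathcal G}\cdot\#\{j\mid j\text{ is found}\}\big]\le\frac{16}{3a^3}\cdot2a\cdot4aN=\frac{128\,N}{3a}\le86\,\sigma N,$$

where the last step uses $1/a\le2\sigma$. □
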